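# The Price of Blindness in Moment-Based Ensemble Classification

Claude

*Autonomous unpublished manuscript*

*Abstract*—Blind ensemble classifiers learn the confusion matrices of $M$ annotators from low-order moments of their responses to $N$ unlabeled data. This paper determines how much accuracy is lost relative to an oracle that is given the true labels. Unweighted matching of the first three moments is shown to reproduce the oracle's estimates up to a mean-square gap $O(1/(MN)+1/N^2)$, whereas the oracle's own error is of order $1/N$. For moments of any fixed order $d\ge3$, the Cramér–Rao bound exceeds the oracle's by a fraction of exact order $M^{-\lfloor d/2\rfloor}$ for confusion matrices and $M^{-\lfloor (d+1)/2\rfloor}$ for class priors. A linear-time refinement attains the higher-order rates with finite-sample guarantees. When the stacked confusion matrix is rank deficient, the exact exponents are given by a Hermite interpolation problem, and they grow like $d$ times the Seshadri constant of its columns.

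## I. INTRODUCTION

Fusing the decisions of many classifiers requires knowing how reliable each one is. With ground-truth labels, this is a matter of counting. Without them, reliability has to be inferred from the way the classifiers agree with one another.

Traganitis, Pagès-Zamora and Giannakis [1] do so by fitting the Dawid–Skene model [2] to the first three moments of the responses, and they establish consistency as the number of data grows. They also observe that the estimates improve as annotators are added [1, Fig. 9], although the number of unknowns then increases. They mention higher-order moments as an option [1, Remark 1], without quantifying the gain.

These observations lead to the question studied here. *How close to the supervised estimates can one get from moments of order $d$, as the ensemble grows?* The answer has three parts.

1. The estimator of [1] is asymptotically as accurate as the supervised one whenever $M$ and $N$ both grow, at any relative speed. Its relative gap of order $1/M$ for large $N$ is the best possible from third-order moments.
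2. Each further factor $1/M$ costs exactly two moment orders. Confusion matrices gain at even orders, and priors at odd orders.
3. For rank-deficient ensembles, the cost of two orders is replaced asymptotically by the reciprocal of a Seshadri constant. With $K$ classes, this cost is $K$ in rank two, and generically $\sqrt K$ in rank three when $K\ge10$.

Section II formulates the problem and reviews earlier work. Section III presents the estimators, Section IV the matching limits, and Section V two examples. Section VI concludes. Auxiliary derivations are in Appendix A and proofs in Appendix B.

**Notation:** Bold letters denote vectors and matrices, $\mathbf e_k$ is a canonical vector, and $\dagger$ is the pseudoinverse. The norm $\|\cdot\|$ is Euclidean or Frobenius. The spectral norm $\|\cdot\|_\sigma$ of a tensor is its largest inner product with a unit rank-one tensor. Positive constants $c,C,M_0$ may change between lines. They depend only on the quantities $K,\rho,d,s,\mathcal Z$ introduced below, and never on $M$ or $N$. We write $x\asymp y$ for $cy\le x\le Cy$.

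## II. PROBLEM STATEMENT AND PRELIMINARIES

A datum has label $Y\in\{1,\dots,K\}$, where $K\ge2$ and $\Pr(Y=k)=\pi_k$. Annotator $m$ responds with $\mathbf f_m\in\{\mathbf e_1,\dots,\mathbf e_K\}$. Its confusion matrix $\boldsymbol\Gamma_m$ has columns $\boldsymbol\gamma_{m,k}=\mathbb E[\mathbf f_m|Y=k]$. Stacking over annotators gives $\mathbf f,\boldsymbol\gamma_k\in\mathbb R^{MK}$ and $\mathbf G=[\boldsymbol\gamma_1,\dots,\boldsymbol\gamma_K]$. A subscript $B$ restricts a stacked object to a set $B$ of annotators. For a fixed $\rho>0$, we assume the following.

**As1.** The $\mathbf f_m$ are independent given $Y$.

**As2.** All entries of $\boldsymbol\pi$ and of the $\boldsymbol\Gamma_m$ are at least $\rho$.

**As3.** $\mathbf G^\top\mathbf G\succeq\rho M\,\mathbf I$.

The annotators may all be different, and no single $\boldsymbol\Gamma_m$ has to be invertible. Section IV relaxes As3.

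Write $\theta=(\boldsymbol\pi,\{\boldsymbol\Gamma_m\})$ and
$$D^2(\theta,\theta'):=\|\boldsymbol\pi-\boldsymbol\pi'\|^2+\frac1M\sum_m\|\boldsymbol\Gamma_m-\boldsymbol\Gamma_m'\|^2 .$$
Given i.i.d. pairs $(\mathbf f^{(n)},y_n)$, $n=1,\dots,N$, the *oracle* estimate $\tilde\theta$ consists of the class frequencies $\tilde\pi_k$ and the within-class averages $\tilde{\boldsymbol\gamma}_k$. An empty class receives uniform columns. The oracle's error is $\mathbb E D^2(\tilde\theta,\theta)\asymp1/N$.

Let $\mathcal P_d$ be the span of the functions of $\mathbf f$ that depend on at most $d$ annotators. The *order-$d$ moments* are the sample averages of these functions, or equivalently the joint response counts of all sets of at most $d$ annotators. The task is to approximate $\tilde\theta$ from these moments alone.

### A. Prior work

Moment estimators for this model are analyzed in [3]–[6], and minimax rates for symmetric binary annotators are obtained in [7]. These error bounds hold up to constant or logarithmic factors, so they do not resolve the gap to the oracle. For a binary triplet estimator, [8] finds a labeled datum to be worth a constant factor more than an unlabeled one. Moment and supervised variances are compared in [9] for a known observation channel. Likelihood methods use entire response vectors, from which labels can be decoded with error exponentially small in $M$ [5], [10]. That argument is unavailable once the data have been reduced to moments.

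The closest work is that of Balanov, Bendory and Edidin [11]. For Gaussian latent-variable models, they give upper bounds on the efficiency loss of weighted and unweighted moment matching, letting first $N\to\infty$ and then the signal-to-noise ratio tend to zero. A growing ensemble lies in the opposite regime of well-separated classes. Our rates are two-sided, and the guarantees of Section III hold jointly in $M$ and $N$.

Several tools are borrowed. These are optimal moment weighting [12], Hermite interpolation as a means of studying mixtures [13], Hoeffding's decomposition [14], polar forms [15], uniqueness and stability of tensor decompositions [16], [17], and Neyman orthogonality [18]. The link between Seshadri constants and interpolation of Taylor polynomials is due to Demailly; see [19, Ch. 5].

### B. Information in the moments

Use free coordinates for $\theta$, and let $\mathbf u(\mathbf f,Y)$ be the score of one labeled datum. Let $\mathbf u_d$ be its entrywise $L^2$ projection on $\mathcal P_d$, and set $\mathbf J_\circ=\mathbb E[\mathbf u\mathbf u^\top]$ and $\mathbf J_d=\mathbb E[\mathbf u_d\mathbf u_d^\top]$. When $\mathbf J_d$ is nonsingular, an affine function of $\theta$ with gradient $\boldsymbol\omega$ has *excess variance*
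$$\mathcal E_d(\boldsymbol\omega):=\boldsymbol\omega^\top(\mathbf J_d^{-1}-\mathbf J_\circ^{-1})\boldsymbol\omega .$$
The oracle has asymptotic covariance $\mathbf J_\circ^{-1}/N$. Optimally weighted moment matching, solved near the true parameter, has asymptotic covariance $\mathbf J_d^{-1}/N$ [12]. The next proposition confirms that no other use of the moments does better.

**Proposition 1.** *Under As1–As2, with $M$ fixed, the Fisher information of the order-$d$ moments is $N\mathbf J_d+o(N)$. Suppose that $\mathbf J_d$ is nonsingular. Then any estimators $\hat\theta_N$ computed from these moments satisfy*
$$\liminf_{N\to\infty}\ \sup_{\theta'\in U}\ N\sum_{\boldsymbol\omega}\mathbb E_{\theta'}\big[\boldsymbol\omega^\top(\hat\theta_N-\tilde\theta)\big]^2\ \ge\ \sum_{\boldsymbol\omega}\mathcal E_d(\boldsymbol\omega)$$
*for every neighborhood $U$ of $\theta$ and every finite set of vectors $\boldsymbol\omega$.*

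Let $\mathcal E_d^\pi$ and $\mathcal E_d^m$ be the sums of the excess variances of the entries of $\boldsymbol\pi$ and of $\boldsymbol\Gamma_m$, respectively. The oracle variances of these entries are of order one, so both quantities also measure relative loss. The worst relative loss is
$$\mathcal E_d^{\max}:=\max_{\boldsymbol\omega\ne\mathbf 0}\ \frac{\mathcal E_d(\boldsymbol\omega)}{\boldsymbol\omega^\top\mathbf J_\circ^{-1}\boldsymbol\omega}.$$

## III. MATCHING THE ORACLE WITH MOMENTS

### A. Third-order moment matching

Let $T_j=N^{-1}\sum_n(\mathbf f^{(n)})^{\otimes j}$ and $\Psi_j(\theta)=\sum_k\pi_k\boldsymbol\gamma_k^{\otimes j}$. Let $\mathcal M$ set to zero every block of a tensor in which an annotator is repeated. The objective of [1, eq. (21)] is
$$h_N(\theta)=\sum_{j=1}^3\frac1{2\,j!}\big\|\mathcal M\big(T_j-\Psi_j(\theta)\big)\big\|^2,$$
and it is minimized over all priors and column-stochastic matrices.

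**Theorem 1.** *Under As1–As3, let $M\ge M_0$ and $N\ge1$. Let $\hat\theta$ be a measurable global minimizer of $h_N$, with its classes relabeled to be closest to $\theta$. Then*
$$\mathbb E D^4(\hat\theta,\theta)\le C/N^2, \tag{1}$$
$$\mathbb E D^2(\hat\theta,\tilde\theta)\le C\Big(\frac1{MN}+\frac1{N^2}\Big). \tag{2}$$

In particular, $\mathbb E D^2(\hat\theta,\theta)/\mathbb E D^2(\tilde\theta,\theta)\to1$ as $\min(M,N)\to\infty$. This accounts for the trend in [1, Fig. 9] and identifies its limit as the supervised error.

### B. Refinement with higher orders

Call a partition of the annotators into groups $B_1,\dots,B_L$ *balanced* if $\mathbf G_{B_i}^\top\mathbf G_{B_i}\succeq\frac{\rho M}{2L}\mathbf I$ for all $i$. For fixed $L$, a uniformly random assignment is balanced with probability at least $1-Ce^{-cM}$. Indeed, each entry of these Gram matrices is a sum of $M$ independent bounded terms, so Hoeffding's inequality applies.

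In a balanced partition, $[\mathbf G_{B_i}^\dagger\mathbf f_{B_i}]_k$ has conditional mean $1\{Y=k\}$ and conditional variance $O(1/M)$. It acts as an unbiased real-valued vote for class $k$. Let $\mathrm{Maj}$ be the multilinear polynomial that equals the majority function on $\{0,1\}^{2s-1}$. Starting from a unanimous vote, its value changes only when at least $s$ arguments move. This suggests the following scheme.

> **Algorithm 1** Refinement by multilinear majority
>
> **Input:** responses; pilot estimate $\hat{\mathbf G}$; integer $s\ge2$; groups $B_1,\dots,B_{2s}$.
>
> 1. Compute the votes $\tau_{i,k}(n)=[\hat{\mathbf G}_{B_i}^\dagger\mathbf f^{(n)}_{B_i}]_k$.
> 2. Compute the weights $w_{i,k}(n)=\mathrm{Maj}\big(\tau_{j,k}(n):j\ne i\big)$.
> 3. Set $\check\pi_k=N^{-1}\sum_nw_{1,k}(n)$.
> 4. For $m\in B_i$, set $\check{\boldsymbol\gamma}_{m,k}=\sum_nw_{i,k}(n)\mathbf f_m^{(n)}\big/\sum_nw_{i,k}(n)$, or $\mathbf 1/K$ if the denominator is zero.
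> 5. Project $\check{\boldsymbol\pi}$ and each $\check{\boldsymbol\gamma}_{m,k}$ on the probability simplex.

For fixed $s$, the refinement costs $O(NMK+MK^3)$ operations and forms no tensor. With the pilot of Theorem 1, $\check{\boldsymbol\pi}$ is a function of the order-$(2s-1)$ moments, and $\check{\boldsymbol\Gamma}_m$ is a function of the order-$2s$ moments.

**Theorem 2.** *Under As1–As3, run Alg. 1 with a fixed balanced partition and any pilot satisfying (1). The pilot may use the same data. Then, for all $N\ge1$ and every $m$,*
$$\mathbb E\|\check{\boldsymbol\pi}-\tilde{\boldsymbol\pi}\|^2+\mathbb E\|\check{\boldsymbol\Gamma}_m-\tilde{\boldsymbol\Gamma}_m\|^2\le C\Big(\frac1{M^sN}+\frac1{N^2}\Big).$$

## IV. PERFORMANCE LIMITS

This section shows that the preceding powers of $M$ are optimal. It also covers ensembles of any rank, under the following assumption.

**As3′.** There is a fixed set $\mathcal Z=\{\mathbf z_1,\dots,\mathbf z_K\}$ of distinct points, affinely spanning $\mathbb R^r$, such that $\boldsymbol\gamma_k=\mathbf b+\mathbf A\mathbf z_k$ for all $k$, with $\mathbf A^\top\mathbf A\succeq\rho M\,\mathbf I$.

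Here $\mathbf G$ has rank $r+1$. As3 implies As3′ with $r=K-1$: take $\mathbf z_K=\mathbf 0$ and $\mathbf z_k=\mathbf e_k$ for $k<K$. The assumption describes the true parameter only, and $\mathbf J_d$ still refers to the unrestricted model.

### A. Exact exponents

A polynomial $p$ on $\mathbb R^r$ *fits* a tuple $(\lambda_1,\dots,\lambda_K)$ *to order $s$* if $p(\mathbf t)-\lambda_k(\mathbf t)=O(\|\mathbf t-\mathbf z_k\|^s)$ near every $\mathbf z_k$. For $d\ge1$, define two indices.

- $s_0(d)$ is the largest $s$ such that every tuple of constants has a fit of order $s$ and degree at most $d$.
- $s_1(d)$ is defined in the same way for the tuples $\lambda_k(\mathbf t)=\boldsymbol\beta_k^\top(\mathbf t-\mathbf z_k)$.

Both are at most $d$, since a polynomial of degree at most $d$ that vanishes to order $d+1$ at a point is zero.

**Theorem 3.** *Under As1, As2 and As3′, let $d\ge2$ and $M\ge M_0$. Then $\mathbf J_d$ is nonsingular if and only if $\min\{s_0(d),s_1(d)\}\ge2$. In that case, for every $m$,*
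$$\mathcal E_d^\pi\asymp M^{-s_0(d)},\qquad \mathcal E_d^m\asymp M^{-s_0(d-1)},\qquad \mathcal E_d^{\max}\asymp M^{-(s_1(d)-1)}.$$

The nonsingularity criterion is an analogue of Terracini's lemma. The rates show that higher-order interpolation governs efficiency in the same way that first-order interpolation governs local identifiability.

### B. Evaluating the exponents

The *Seshadri constant* of $\mathcal Z$ is
$$\varepsilon(\mathcal Z):=\inf_{\mathcal C}\ \frac{\deg\mathcal C}{\sum_k\mathrm{mult}_{\mathbf z_k}\mathcal C},$$
where $\mathcal C$ ranges over the irreducible curves in complex projective space $\mathbb P^r$ that meet $\mathcal Z$.

**Theorem 4.** *For $i=0,1$, the following hold.*

*(a) If $r=K-1$, then $s_i(d)=\lfloor(d+1)/2\rfloor$.*

*(b) If $r=1$ and $d\ge K-1$, then $s_i(d)=\lfloor(d+1)/K\rfloor$.*

*(c) For every $\mathcal Z$, $s_0(d)\le1+(d-1)\varepsilon(\mathcal Z)$, and $s_i(d)/d\to\varepsilon(\mathcal Z)$ as $d\to\infty$.*

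Theorems 3 and 4(a) together settle the full-rank case.

**Corollary 1.** *Under As1–As3, for $d\ge3$ and $M\ge M_0$,*
$$\mathcal E_d^\pi\asymp M^{-\lfloor(d+1)/2\rfloor},\qquad \mathcal E_d^m\asymp M^{-\lfloor d/2\rfloor},\qquad \mathcal E_d^{\max}\asymp M^{-\lfloor(d-1)/2\rfloor}.$$

By Proposition 1, the terms $1/(MN)$ in Theorem 1 and $1/(M^sN)$ in Theorem 2 are optimal for the moments they use. Thus no reweighting of $h_N$ can improve the leading term of (2) by more than a constant factor.

The rank-three case uses Nagata's inequality. It states that, for $K\ge10$ points of $\mathbb P^2$ outside a countable union of proper algebraic sets of configurations, every curve satisfies $\sum_k\mathrm{mult}_{\mathbf z_k}\mathcal C<\sqrt K\deg\mathcal C$. Nagata [20] proved this for square $K$. The general case is proved in the recent preprint [21]; see also [22]. Only the next corollary depends on it.

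**Corollary 2.** *Let $r=2$ and $K\ge10$. For Lebesgue-almost every $\mathcal Z$, all three exponents in Theorem 3 equal $(1+o(1))\,d/\sqrt K$ as $d\to\infty$.*

**Remark 1.** The information in the complete unlabeled responses satisfies $(1-Ce^{-cM})\mathbf J_\circ\preceq\mathbf J_M\preceq\mathbf J_\circ$; see Appendix A-B. Theorem 3 therefore also gives the exact order of the loss relative to maximum likelihood.

**Remark 2.** The grouping scheme of [1, Sec. III-E] treats $M_\ell$ annotators at a time. If a group satisfies As3 and $M_\ell\ge M_0$, Corollary 1 shows that its confusion matrices incur excess variance at least $c/M_\ell$, however large $M$ is. Once their class labels are aligned, the grouped global minimizers satisfy (1), so Alg. 1 can recover this loss.

## V. EXAMPLES

### A. An exact formula

Let $K=2$, and let each of $M\ge3$ annotators be correct with probability $(1+a)/2$ in both classes, where $0<a<1$. With $\sigma^2=a^{-2}-1$, Appendix A-B shows that the excess variance of $\pi_1$ for $d=3$ is
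$$\frac{9\sigma^4}{8M(M-1)}+\frac{3\sigma^6}{8M(M-1)(M-2)}. \tag{3}$$
For equal priors and 80% accuracy, this is 17% of the oracle variance at $M=10$ and 1.7% at $M=30$.

### B. Deciding among directions

Let $\mathbf n_1,\dots,\mathbf n_K$ be the vertices of a regular polygon on the unit circle, with $K\ge10$. Give every annotator the confusion matrix
$$\Gamma(k',k)=(1+\mathbf n_{k'}^\top\mathbf z_k)/K,$$
with $\mathbf z_k$ close to $\mathbf n_k/2$. Each column peaks on the diagonal, so the annotators are better than random in the sense of [1], and As3′ holds with $r=2$.

If $\mathbf z_k=\mathbf n_k/2$ exactly, then $\varepsilon(\mathcal Z)=2/K$. The circle through the points attains this ratio, and Bézout's theorem gives a ratio of at least $1/2$ for any other irreducible curve. For almost every nearby configuration, $\varepsilon(\mathcal Z)=1/\sqrt K$. The asymptotic number of orders needed per factor $1/M$ thus drops from $K/2$ to $\sqrt K$. This also shows why the constants in Theorem 3 must depend on $\mathcal Z$.

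## VI. CONCLUSIONS AND FUTURE DIRECTIONS

In a large well-conditioned ensemble, three moments of unlabeled responses are asymptotically worth as much as the labels. The remaining loss is polynomial in $M$, and its exponent has been determined for every moment order and every fixed class geometry.

Theorem 1 concerns global minimizers, and we do not prove that the alternating solver of [1] finds one. Other open directions are missing responses, a growing number of classes, and the transition between exponents near a degenerate configuration.

## APPENDIX A: AUXILIARY DERIVATIONS

### A. A variational formula

Given $Y=k$, the vectors $\mathbf f_m-\boldsymbol\gamma_{m,k}$ are independent, centered, and lie in $\mathbf 1^\perp$. Their covariances have eigenvalues in $[\rho,1]$ on that space. Indeed, for $\mathbf v\perp\mathbf 1$ and any scalar $x$, we have $\sum_{k'}\Gamma_m(k',k)(v_{k'}-x)^2\ge\rho\|\mathbf v\|^2$.

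For each $k$, a function $\chi\in\mathcal P_d$ has a unique expansion $\chi=\sum_{j=0}^d\chi_{k,j}$ with
$$\chi_{k,j}=\sum_{|S|=j}\Big\langle H_{k,S},\bigotimes_{m\in S}(\mathbf f_m-\boldsymbol\gamma_{m,k})\Big\rangle,\qquad H_{k,S}\in(\mathbf 1^\perp)^{\otimes j}. \tag{4}$$
Call $\chi_{k,j}$ the *component of order $j$ in class $k$*. The terms are orthogonal given $Y=k$, and
$$\rho^j\sum_{|S|=j}\|H_{k,S}\|^2\le\mathbb E[\chi_{k,j}^2|Y=k]\le\sum_{|S|=j}\|H_{k,S}\|^2. \tag{5}$$

The entries of $\mathbf u$ span the functions
$$\psi^\circ=\alpha_Y+\mathbf v_Y^\top(\mathbf f-\boldsymbol\gamma_Y), \tag{6}$$
where $\mathbb E\alpha_Y=0$ and every block of $\mathbf v_k$ is orthogonal to $\mathbf 1$. By (5), $\mathbb E(\psi^\circ)^2\asymp\|\boldsymbol\alpha\|^2+\sum_k\|\mathbf v_k\|^2$.

The map $\boldsymbol\omega\mapsto\psi^\circ=\boldsymbol\omega^\top\mathbf J_\circ^{-1}\mathbf u$ is a bijection onto these functions, and it gives the oracle's influence function. For $\pi_k$ and $\Gamma_m(k',k)$, this is respectively
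$$1\{Y=k\}-\pi_k\qquad\text{and}\qquad \frac{1\{Y=k\}}{\pi_k}\,\mathbf e_{k'}^\top(\mathbf f_m-\boldsymbol\gamma_{m,k}). \tag{7}$$
Call $\psi\in\mathcal P_d$ *admissible* for $\psi^\circ$ if, in every class, its components of orders 0 and 1 are those of $\psi^\circ$.

**Lemma 1.** *$\mathbf J_d$ is nonsingular if and only if every $\psi^\circ$ has an admissible $\psi$. In that case, $\mathcal E_d(\boldsymbol\omega)$ is the minimum of $\mathbb E(\psi-\psi^\circ)^2$ over admissible $\psi$.*

*Proof.* Admissibility means that $\psi-\psi^\circ$ is orthogonal to the constants and to $\mathbf u$. Equivalently, $\mathbb E\psi=0$ and $\mathbb E[\psi\mathbf u_d]=\boldsymbol\omega$. Since $\mathbf u_d$ is centered, this is solvable for all $\boldsymbol\omega$ exactly when $\mathbf J_d$ is nonsingular. The solution of least norm is $\boldsymbol\omega^\top\mathbf J_d^{-1}\mathbf u_d$, with second moment $\boldsymbol\omega^\top\mathbf J_d^{-1}\boldsymbol\omega$. Finally, $\mathbb E\psi^2=\mathbb E(\psi^\circ)^2+\mathbb E(\psi-\psi^\circ)^2$. □

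### B. Passing between statistics and polynomials

Assume As3′. Because $\mathcal Z$ affinely spans $\mathbb R^r$, the annotator blocks satisfy $\mathbf 1^\top\mathbf b_m=1$, $\mathbf 1^\top\mathbf A_m=\mathbf 0$ and $\|\mathbf A_m\|\le C$.

**Lemma 2.** *For $\chi\in\mathcal P_d$, there is a polynomial $p_\chi$ of degree at most $d$ with the following property. Its Taylor term of degree $j$ at $\mathbf z_k$ is $\chi_{k,j}$ with each $\mathbf f_m-\boldsymbol\gamma_{m,k}$ replaced by $\mathbf A_m(\mathbf t-\mathbf z_k)$. Moreover,*
$$\|\nabla^jp_\chi(\mathbf z_k)\|^2\le CM^j\,\mathbb E[\chi_{k,j}^2|Y=k].$$

*Proof.* The function $\chi$ has a unique extension to the product of the hyperplanes $\{\mathbf 1^\top\mathbf x_m=1\}$ that is affine in each block. For every $k$, the expansion (4) represents this extension. Set $p_\chi(\mathbf t)=\chi(\mathbf b+\mathbf A\mathbf t)$. By Cauchy–Schwarz, the square of its Taylor term of degree $j$ is at most
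$$\Big(\sum_{|S|=j}\|H_{k,S}\|^2\Big)\|\mathbf A(\mathbf t-\mathbf z_k)\|^{2j}.$$
Now use (5) and $\|\mathbf A\|^2\le CM$. □

For the converse, fix a bounded number $L$ of groups with $\mathbf A_{B_i}^\top\mathbf A_{B_i}\succeq\frac{\rho M}{2L}\mathbf I$. Such a partition exists for $M\ge M_0$ by the argument of Sec. III-B. Given $Y=k$, the vectors
$$\hat{\mathbf t}_i=\mathbf A_{B_i}^\dagger(\mathbf f_{B_i}-\mathbf b_{B_i})$$
are independent, have mean $\mathbf z_k$, and have covariance of norm at most $C/M$.

Let $p$ have degree at most $\ell$. Its *polar form* is the symmetric function of $\ell$ vector arguments that is affine in each and equals $p$ when they coincide [15]. Evaluating it at $\ell$ of the $\hat{\mathbf t}_i$ gives a statistic $\hat p\in\mathcal P_\ell$.

**Lemma 3.** *The component of $\hat p$ of order $j$ in class $k$ is*
$$\frac{(\ell-j)!}{\ell!}\sum_{|I|=j}\nabla^jp(\mathbf z_k)\big[\hat{\mathbf t}_i-\mathbf z_k:i\in I\big], \tag{8}$$
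*where $I$ ranges over subsets of the $\ell$ groups. Its conditional second moment is at most $CM^{-j}\|\nabla^jp(\mathbf z_k)\|^2$.*

*Proof.* The sum of (8) over $j$ is symmetric and affine in each argument. When the arguments coincide, it is Taylor's formula for $p$. Hence it is the polar form. The groups are disjoint, so (8) has order exactly $j$, and independence gives the bound. □

*Derivation of (3).* Code response $m$ as $\hat t_m=\pm1/a$, which has conditional mean $\pm1$ and variance $\sigma^2$. The matrix $\mathbf J_3$ is nonsingular by the injectivity argument in Lemma 4 below. Averaging over permutations of the annotators shows that the minimizer in Lemma 1 is symmetric. It is therefore the polar form of a cubic $p$ in the $M$ arguments $\hat t_m$. Admissibility forces $p(t)=(2+3t-t^3)/4-\pi_1$. Substituting $|p''(\pm1)|=|p'''|=3/2$ into (8), with $\ell=M$, gives (3).

*Derivation of Remark 1.* Let $\hat y$ index the point of $\mathcal Z$ nearest to $\mathbf A^\dagger(\mathbf f-\mathbf b)$. Hoeffding's inequality gives $\Pr(\hat y\ne Y)\le Ce^{-cM}$. By (6), $\max(\psi^\circ)^2\le CM\,\mathbb E(\psi^\circ)^2$. Thus $\psi^\circ(\mathbf f,\hat y)\in\mathcal P_M$ approximates $\psi^\circ$ with relative mean-square error at most $CMe^{-cM}$. The projection on $\mathcal P_M$ does at least as well.

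### C. Stability uniformly in $M$

**Lemma 4.** *Let $B_1,B_2,B_3$ partition the annotators. Suppose that a parameter $\theta$ has $\pi_k\ge c_1$ and $\sigma_{\min}(\mathbf G_{B_i})\ge c_1\sqrt M$ for all $k,i$. Then every feasible $\theta'$, relabeled to be closest to $\theta$, satisfies*
$$D(\theta',\theta)\le C(K,c_1)\,M^{-3/2}\big\|\mathcal M\big(\Psi_3(\theta')-\Psi_3(\theta)\big)\big\|.$$

*Proof.* Put $\mathbf a_{i,k}=\boldsymbol\gamma_{B_i,k}/\sqrt{|B_i|}$ and $x=(\boldsymbol\pi,\{\mathbf a_{i,k}\})$, and define $x'$ likewise. The mask retains the $B_1\times B_2\times B_3$ block of $\Psi_3$, which is $\sqrt{|B_1||B_2||B_3|}$ times
$$\Phi(x)=\sum_k\pi_k\,\mathbf a_{1,k}\otimes\mathbf a_{2,k}\otimes\mathbf a_{3,k}.$$
We have $|B_i|\ge c_1^2M$ and $D(\theta',\theta)\le\|x'-x\|$. It therefore suffices to prove $\|x'-x\|\le C\|\Phi(x')-\Phi(x)\|$ for some relabeling.

Each $\mathbf a_{i,k}$ and $\mathbf a'_{i,k}$ has norm at most one, and has inner product $K^{-1/2}$ with the normalized all-ones vector. For each $i$, map these $2K+1$ vectors isometrically into $\mathbb R^{2K+1}$, sending the normalized all-ones vector to $\mathbf e_1$. Now $x$ and $x'$ range over compact sets that do not depend on $M$. All factors have first coordinate $K^{-1/2}$, and the factor matrices of $x$ have singular values at least $c_1$.

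If no constant works, there are pairs $x_n,x_n'$, optimally relabeled, with $\|\Phi(x_n')-\Phi(x_n)\|/\|x_n'-x_n\|\to0$. Pass to limits $x,x'$, so that $\Phi(x)=\Phi(x')$. A three-way decomposition whose factor matrices have full column rank has unique rank-one terms [16]. The first coordinates fix the scaling, so $x'=x$. A limit of the normalized differences is then a unit vector $(\dot{\boldsymbol\pi},\{\dot{\mathbf a}_{i,k}\})$ in the kernel of the differential of $\Phi$ at $x$.

Contract this kernel equation in modes 2 and 3 with the vectors dual to $\mathbf a_{2,k}$ and $\mathbf a_{3,k}$. The result shows that $\dot{\mathbf a}_{1,k}$ is a multiple of $\mathbf a_{1,k}$. Its first coordinate is zero, so it vanishes. The same holds in the other modes, and then $\dot{\boldsymbol\pi}=\mathbf 0$. This is a contradiction. □

## APPENDIX B: PROOFS

**Proof of Proposition 1.** Here $M$ is fixed, and $O(\cdot)$ may depend on it. Let $\kappa(\mathbf f)$ list the indicators of all response patterns of at most $d$ annotators. The moments are equivalent to $\mathcal T=\sum_n\kappa(\mathbf f^{(n)})$. With $\mathbf v(\mathbf f)=\mathbb E[\mathbf u|\mathbf f]-\mathbf u_d$, which is orthogonal to $\mathcal P_d$, the score of $\mathcal T$ is
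$$\sum_n\mathbf u_d(\mathbf f^{(n)})+\mathbf U_N,\qquad \mathbf U_N=\mathbb E\Big[\sum_n\mathbf v(\mathbf f^{(n)})\Big|\mathcal T\Big].$$
We show that $\mathbb E\|\mathbf U_N\|^2=o(N)$.

Let $\mu_n$ be the law of $\mathcal T$ for $n$ data. Add one fixed response $\mathbf f$ to $n$ random ones. The resulting counts of complete response vectors have density $N_{\mathbf f}/((n+1)\Pr(\mathbf f))$ relative to the counts of $n+1$ random responses, where $N_{\mathbf f}$ is the count of $\mathbf f$. This density is $1+O(n^{-1/2})$ in $L^1$.

Consequently, a shift by any fixed element of the lattice generated by the differences $\kappa(\mathbf f)-\kappa(\mathbf f')$ changes $\mu_n$ by $O(n^{-1/2})$ in $\ell_1$. Writing $\mu_{N-1}$ as a convolution of two halves shows that its second differences are $O(1/N)$ in $\ell_1$. Expand along a basis of the lattice. Uniformly over $|g|\le1$, the function $\mathbf f\mapsto\mathbb E[g(\mathcal T)|\mathbf f^{(1)}=\mathbf f]$ is then within $O(1/N)$ of an affine function of $\kappa(\mathbf f)$, which lies in $\mathcal P_d$. Hence
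$$\mathbb E[g(\mathcal T)\mathbf U_N]=N\,\mathbb E[g(\mathcal T)\mathbf v(\mathbf f^{(1)})]=O(1).$$
So $\mathbf U_N$ is $O(1)$ in $L^1$. It is $O(\sqrt N)$ in $L^4$ by Jensen's inequality, and therefore $O(N^{1/3})$ in $L^2$ by Hölder's inequality. This proves the first claim.

For the second, write $a=\boldsymbol\omega^\top\theta'$, with estimates $\hat a$ and $\tilde a$. Put $V_d=\boldsymbol\omega^\top\mathbf J_d^{-1}\boldsymbol\omega$ and $V_\circ=\boldsymbol\omega^\top\mathbf J_\circ^{-1}\boldsymbol\omega$. Fix $\eta>0$, and draw $\theta'$ from a smooth prior with finite Fisher information, supported in a small neighborhood of $\theta$ inside $U$. Let $a^*$ be the posterior mean given the labeled data.

The information of $\mathcal T$ is at most $N\mathbf J_\circ$, so the first claim can be integrated over the prior. The van Trees inequality [23] and continuity of $\mathbf J_d,\mathbf J_\circ$ give, for a small enough support and large $N$,
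$$N\mathbb E(\hat a-a)^2\ge V_d-\eta,\qquad V_\circ-\eta\le N\mathbb E(a^*-a)^2\le N\mathbb E(\tilde a-a)^2\le V_\circ+\eta .$$
Since $a-a^*$ is orthogonal to all functions of the labeled data,
$$N\mathbb E(\hat a-a^*)^2\ge V_d-V_\circ-2\eta,\qquad N\mathbb E(\tilde a-a^*)^2\le2\eta .$$
Apply the triangle inequality, sum over $\boldsymbol\omega$ with a common prior, and let $\eta\to0$. □

**Proof of Theorem 1.** We repeatedly use the following elementary fact. An average of $N$ i.i.d. vectors of norm at most $R$ deviates from its mean with fourth moment at most $CR^4/N^2$, in any dimension.

*Step 1: localization.* Since $\|\mathbf f^{\otimes j}\|=M^{j/2}$, we have $\mathbb Eh_N(\theta)^2\le CM^6/N^2$. The inequality $h_N(\hat\theta)\le h_N(\theta)$ implies
$$\|\mathcal M(\Psi_3(\hat\theta)-\Psi_3(\theta))\|^2\le Ch_N(\theta).$$
Lemma 4, with a balanced partition into three groups, gives (1).

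Applying the same fact to $\tilde\pi_k$ and $\tilde\pi_k(\tilde{\boldsymbol\gamma}_k-\boldsymbol\gamma_k)$ gives $\mathbb ED^4(\tilde\theta,\theta)\le C/N^2$. For a small constant $c_0$, the event
$$\Omega=\{D(\hat\theta,\theta)+D(\tilde\theta,\theta)\le c_0\}$$
thus fails with probability at most $C/N^2$. As $D$ is bounded, we may restrict to $\Omega$. On $\Omega$, Lemma 4 applies with $\tilde\theta$ as the base point. Moreover, $\hat\theta$ is already labeled closest to $\tilde\theta$, because the columns of $\mathbf G$ are at least $\sqrt{2\rho M}$ apart.

*Step 2: comparison with the oracle.* Put $\delta=D(\hat\theta,\tilde\theta)$, $R_j=\mathcal M(T_j-\Psi_j(\tilde\theta))$ and $\Delta_j=\Psi_j(\hat\theta)-\Psi_j(\tilde\theta)$. Note that $R_1=0$. From $h_N(\hat\theta)\le h_N(\tilde\theta)$,
$$\sum_j\frac{\|\mathcal M\Delta_j\|^2}{j!}\le2\sum_j\frac{\langle R_j,\Delta_j\rangle}{j!}.$$
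The left side is at least $cM^3\delta^2$ by Lemma 4. By telescoping, $\Delta_j$ is a sum of $K(j+1)$ rank-one tensors, each of norm at most $M^{j/2}\delta$. Therefore
$$\delta\le C\big(M^{-2}\|R_2\|_\sigma+M^{-3/2}\|R_3\|_\sigma\big). \tag{9}$$

*Step 3: the residuals.* Let $Q_{j,k}(\boldsymbol\xi)$ be the masked sum of those terms of $(\boldsymbol\gamma_k+\boldsymbol\xi)^{\otimes j}$ that contain $\boldsymbol\xi$ at least twice. Since $\tilde{\boldsymbol\gamma}_k$ is the class average, the constant and linear terms cancel in $R_j$, leaving
$$R_j=\underbrace{\frac1N\sum_nQ_{j,y_n}(\mathbf f^{(n)}-\boldsymbol\gamma_{y_n})}_{W_j}-\sum_k\tilde\pi_kQ_{j,k}(\tilde{\boldsymbol\gamma}_k-\boldsymbol\gamma_k).$$
The last sum has norm at most $CM^{j/2}D^2(\tilde\theta,\theta)$. Through (9), it contributes at most $C/N^2$ to (2).

To bound $W_j$ for $j\in\{2,3\}$, fix unit vectors $\mathbf x_1,\dots,\mathbf x_j$. Put $\boldsymbol\xi=\mathbf f-\boldsymbol\gamma_Y$ and $X=\langle Q_{j,Y}(\boldsymbol\xi),\mathbf x_1\otimes\dots\otimes\mathbf x_j\rangle$. Color the annotators independently and uniformly with $j$ colors. A tuple of distinct annotators receives the colors $(1,\dots,j)$ with probability $j^{-j}$, and a tuple with a repetition never does.

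Hence $X$ is $j^j$ times the average, over colorings, of a sum of at most four products of $j$ factors. Factor $i$ is the inner product of $\mathbf x_i$ with $\boldsymbol\gamma_Y$ or $\boldsymbol\xi$, restricted to color $i$. Given $Y$ and the coloring, the factors are independent and bounded by $\sqrt{2M}$. At least two involve $\boldsymbol\xi$, and by Hoeffding's lemma these are centered and sub-Gaussian with bounded norm. Thus $X$ is centered and sub-exponential, with norm at most $CM^{(j-2)/2}$.

Apply Bernstein's inequality with a union bound over $1/6$-nets of the $j$ spheres, each of size at most $13^{MK}$ [24]. For $x\ge0$, with probability at least $1-2e^{-x}$,
$$\|W_j\|_\sigma\le CM^{(j-2)/2}\Big(\sqrt{\tfrac{M+x}N}+\tfrac{M+x}N\Big).$$
Integration gives $\mathbb E\|W_j\|_\sigma^2\le CM^{j-2}(M/N+M^2/N^2)$. Substituting in (9) proves (2). □

**Proof of Theorem 2.** Let $\delta$ be the distance $D$ from the pilot to $\theta$. Outside an event of probability at most $C/N^2$, we have $\delta\le c_0$ for a small constant $c_0$, and $\tilde\pi_k\ge\rho/2$ for all $k$. The outputs are bounded, so the exceptional event may be discarded.

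Fix $i$ and $k$. Let $g(\mathbf f)$ be either 1 or an entry of $\mathbf f_m$ with $m\in B_i$, and put
$$\Delta(g)=\frac1N\sum_n\big(w_{i,k}(n)-1\{y_n=k\}\big)g(\mathbf f^{(n)}).$$
For $j\ne i$, the ideal votes are $\tau_j^\circ=[\mathbf G_{B_j}^\dagger\mathbf f_{B_j}]_k=1\{Y=k\}+\zeta_j$. Given $Y$, the $\zeta_j$ are independent of one another and of $g$. They are centered, bounded by $C$, and have variance at most $C/M$.

The pseudoinverse is Lipschitz on matrices with singular values bounded below. So the actual votes are $\tau_j^\circ+\boldsymbol\eta_j^\top\mathbf f_{B_j}/\sqrt M$, where $\boldsymbol\eta_j$ does not depend on $n$ and $\|\boldsymbol\eta_j\|\le C\delta$. Taylor's formula gives
$$|\Delta(g)|\le|\Delta^\circ|+C\delta\sum_{j\ne i}\|\mathbf V_j\|+C\delta^2 .$$
Here $\Delta^\circ$ is the sample average of $(\mathrm{Maj}(\boldsymbol\tau^\circ)-1\{Y=k\})g$, and $\mathbf V_j$ is the sample average of $g\,\partial_j\mathrm{Maj}(\boldsymbol\tau^\circ)\,\mathbf f_{B_j}/\sqrt M$.

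Changing fewer than $s$ votes of a unanimous panel leaves the majority unchanged. Hence $\mathrm{Maj}(\boldsymbol\tau^\circ)-1\{Y=k\}$ is a multilinear polynomial in the $\zeta_j$ whose monomials all have degree at least $s$. It follows that the summands of $\Delta^\circ$ are centered, and $\mathbb E(\Delta^\circ)^2\le C/(M^sN)$.

Since $s\ge2$, every monomial of $\partial_j\mathrm{Maj}(\boldsymbol\tau^\circ)$ contains some $\zeta_l$ with $l\notin\{i,j\}$. The summands of $\mathbf V_j$ are therefore centered and bounded, so $\mathbb E\|\mathbf V_j\|^4\le C/N^2$. By (1) and Cauchy–Schwarz, $\Delta(g)$ has second moment at most $C(M^{-s}N^{-1}+N^{-2})$ on the retained event.

Before projection, $\check\pi_k-\tilde\pi_k=\Delta(1)$ with $i=1$. For $g=\mathbf e_{k'}^\top\mathbf f_m$,
$$\check\Gamma_m(k',k)-\tilde\Gamma_m(k',k)=\frac{\Delta(g)-\tilde\Gamma_m(k',k)\Delta(1)}{\tilde\pi_k+\Delta(1)} .$$
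If $|\Delta(1)|\le\rho/4$, the denominator is at least $\rho/4$. Otherwise the projected column has error at most $\sqrt2\le C|\Delta(1)|$. Projection does not increase distances to points of the simplex, so the theorem follows. □

**Proof of Theorem 3.** Differentiating a fit of a linear tuple gives a fit of its slopes. Multiplying a fit of $(1\{l=k\})_l$ by $\lambda_k$, and summing over $k$, gives a fit of $(\lambda_k)_k$. Hence
$$s_1(d)-1\le s_0(d-1)\le\min\{s_0(d),s_1(d)\}. \tag{10}$$
Fits can be chosen to depend linearly on the tuple, so their coefficients are bounded by $C$ times those of the tuple.

*Upper bounds.* Suppose that $s_0(d),s_1(d)\ge2$, and use $L=2d$ groups as in Appendix A-B. We build an admissible statistic for each piece of (6) and add the results.

For $\alpha_Y$, let $p$ have degree at most $d$ and fit $(\alpha_k)_k$ to order $s_0(d)$. By Lemma 3, $\hat p$ is admissible and
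$$\mathbb E(\hat p-\alpha_Y)^2\le C\|\boldsymbol\alpha\|^2M^{-s_0(d)}. \tag{11}$$

The rest of (6) is a sum of $2dK$ pieces of the form $1\{Y=k\}w$, where $w=\mathbf v^\top(\mathbf f_B-\boldsymbol\gamma_{B,k})$ and $B$ is one group. Put $\lambda(\mathbf t)=\mathbf v^\top\mathbf A_B(\mathbf t-\mathbf z_k)$, and choose two polynomials:

- $p$, of degree at most $d$, fitting $(1\{l=k\}\lambda)_l$ to order $s_1(d)$;
- $q$, of degree at most $d-1$, fitting $(1\{l=k\})_l$ to order $s_0(d-1)$, which is at least 1 by (10).

Form $\hat p$ on $d$ groups other than $B$, and $\hat q$ on the remaining $d-1$ groups. Let $\bar\lambda$ be the average of $\lambda(\hat{\mathbf t}_i)$ over the groups of $\hat p$. Then $\psi=\hat p+(w-\bar\lambda)\hat q$ lies in $\mathcal P_d$, and
$$\psi-1\{Y=k\}w=\big(\hat p-1\{Y=k\}\bar\lambda\big)+(w-\bar\lambda)\big(\hat q-1\{Y=k\}\big).$$

By Lemma 3, the first bracket has only components of order at least $s_1(d)\ge2$. In class $l$, both $w$ and $\bar\lambda$ have mean $\lambda(\mathbf z_l)$. So $w-\bar\lambda$ is purely of order one in every class, with variance at most $C\|\mathbf v\|^2$. The last bracket involves other annotators and has only components of order at least $s_0(d-1)\ge1$. Thus $\psi$ is admissible, and
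$$\mathbb E\big(\psi-1\{Y=k\}w\big)^2\le C\|\mathbf A_B^\top\mathbf v\|^2M^{-s_1(d)}+C\|\mathbf v\|^2M^{-s_0(d-1)}. \tag{12}$$

By Lemma 1, $\mathbf J_d$ is nonsingular, and (11) bounds $\mathcal E_d^\pi$. For an entry of $\boldsymbol\Gamma_m$, (7) shows that $\mathbf v$ is bounded and supported on one annotator. Then $\|\mathbf A_B^\top\mathbf v\|\le C$, and (10) and (12) bound $\mathcal E_d^m$. In general $\|\mathbf A_B^\top\mathbf v\|^2\le CM\|\mathbf v\|^2$, so (10)–(12) bound $\mathcal E_d^{\max}$.

*Lower bounds.* As $p$ ranges over the polynomials of a given maximal degree, its Taylor data through degree $s$ at the points of $\mathcal Z$ form a linear subspace. A tuple with no fit of order $s+1$ lies at a positive distance from this subspace, and that distance does not depend on $M$.

Let $\psi$ be admissible for (6), and put $e=\mathbb E(\psi-\psi^\circ)^2$. Lemma 2 gives
$$p_\psi(\mathbf z_l)=\alpha_l,\qquad \nabla p_\psi(\mathbf z_l)=\mathbf A^\top\mathbf v_l,\qquad \|\nabla^jp_\psi(\mathbf z_l)\|^2\le CM^je\quad(j\ge2). \tag{13}$$

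For the priors, let $s=s_0(d)$. By linearity, some tuple $(1\{l=k\})_l$ has no fit of order $s+1$ and degree at most $d$. For the target $\pi_k$, (7) and (13) place the Taylor data of $p_\psi+\pi_k$ within $C\sqrt{M^se}$ of this tuple. Hence $e\ge cM^{-s}$.

For $\boldsymbol\Gamma_m$, let $s=s_0(d-1)$, and choose $k$ in the same way for degree $d-1$. Take the target $\Gamma_m(1,k)$ and set
$$\chi=\psi|_{\mathbf f_m=\mathbf e_1}-\psi|_{\mathbf f_m=\mathbf e_2}\in\mathcal P_{d-1}.$$
Its coefficients in (4) are the tensors $H_{l,S\cup\{m\}}$ of $\psi$, contracted with $\mathbf e_1-\mathbf e_2$. By (7), $\chi_{l,0}=1\{l=k\}/\pi_k$. By (5), its components of positive order have conditional second moment at most $Ce$. Lemma 2 places the Taylor data of $\pi_kp_\chi$ within $C\sqrt{M^se}$ of the chosen tuple, so again $e\ge cM^{-s}$.

For the worst case, let $s=s_1(d)$, and choose slopes $(\boldsymbol\beta_l)_l$ with no fit of order $s+1$ and degree at most $d$. Take $\boldsymbol\alpha=\mathbf 0$ and $\mathbf v_l=\mathbf A(\mathbf A^\top\mathbf A)^{-1}\boldsymbol\beta_l$. Then (13) gives $e\ge cM^{-s}$, while $\mathbb E(\psi^\circ)^2\le C/M$. Hence $\mathcal E_d^{\max}\ge cM^{1-s}$.

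*Necessity.* If $\mathbf J_d$ is nonsingular, every $\psi^\circ$ has an admissible $\psi$. The first two identities in (13) then supply fits of order 2 for all constant and all linear tuples, after adding a constant to $p_\psi$ if needed. So $s_0(d),s_1(d)\ge2$. □

**Proof of Theorem 4.** Suppose that $n\ge2$ points of $\mathcal Z$ lie on a line, at coordinates $0<x_2<\dots<x_n$. Consider a fit of order $s>i$ to a tuple that restricts to $x^i$ at $0$ and to zero at the other points. On the line, the fit has the form
$$x^i\,h(x)\prod_{l=2}^n(1-x/x_l)^s,$$
where $h$ agrees with $\prod_l(1-x/x_l)^{-s}$ through degree $s-1-i$. All coefficients of that power series are positive, so $\deg h\ge s-1-i$, and the fit has degree at least $ns-1$. Thus $s_i(d)\le\lfloor(d+1)/n\rfloor$ for $d\ge n-1$. Taking $n=2$ and $n=K$ gives the upper bounds in (a) and (b).

Univariate Hermite interpolation gives the lower bound in (b). For (a), let $\tau_1,\dots,\tau_K$ be barycentric coordinates. The polynomials
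$$\tau_k^{\,2s-1-|\nu|}\prod_{l\ne k}\tau_l^{\nu_l},\qquad|\nu|\le s-1,$$
have degree $2s-1$ and vanish to order at least $s$ at every $\mathbf z_l$ with $l\ne k$. At $\mathbf z_k$, their lowest terms run through all monomials of degree below $s$ in the local coordinates $(\tau_l)_{l\ne k}$. Their combinations therefore fit any tuple to order $s$.

For (c), write $\varepsilon=\varepsilon(\mathcal Z)$. Curves through only one point of $\mathcal Z$ have ratio at least 1, whereas a line through two points has ratio at most $1/2$. So it suffices to consider an irreducible curve $\mathcal C$ through some $\mathbf z_k$ and at least one other point.

Let $s=s_0(d)$, which we may assume positive, and let $p$ fit $(1\{l=k\})_l$ to order $s$. Then $p$ is not constant on $\mathcal C$, so one of its first partial derivatives does not vanish identically on $\mathcal C$. This derivative has degree at most $d-1$ and vanishes to order at least $s-1$ on $\mathcal Z$. Bézout's theorem gives
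$$(s-1)\sum_l\mathrm{mult}_{\mathbf z_l}\mathcal C\le(d-1)\deg\mathcal C .$$
Hence $s_0(d)\le1+(d-1)\varepsilon$. With (10), $\limsup_ds_i(d)/d\le\varepsilon$.

For the reverse bound, (b) lets us assume $r\ge2$. On the blow-up of $\mathbb P^r$ at $\mathcal Z$, let $H$ be the hyperplane class and $E$ the sum of the exceptional divisors. Then $H-\varepsilon E$ is nef, and $bH-aE$ is ample for positive integers with $a/b<\varepsilon$ [19, Ch. 5]. Serre vanishing and [19, Lemma 4.3.16] give
$$H^1\big(\mathbb P^r,\mathcal O(nb)\otimes\mathcal I_{\mathcal Z}^{na}\big)=0\quad\text{for large }n .$$
Polynomials of degree at most $nb$ can therefore have arbitrary Taylor data of degree below $na$ on $\mathcal Z$. Taking real parts gives $s_i(nb)\ge na$. Since $s_i$ is nondecreasing, $\liminf_ds_i(d)/d\ge a/b$. Let $a/b\uparrow\varepsilon$. □

**Proof of Corollary 2.** The exceptional configurations in Nagata's inequality meet $(\mathbb R^2)^K$ in a null set. Outside that set, $\varepsilon\ge1/\sqrt K$. A nef class has nonnegative self-intersection, so $1-K\varepsilon^2\ge0$. Hence $\varepsilon=1/\sqrt K$, and Theorem 4(c) applies. □
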